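# MONITORING A GATE THAT CAN CHANGE: LIMITS OF SPARSE AND LOCAL EXPLORATION IN ORDERED ADMISSION BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Against a frozen gate, an ordered admission bandit needs only two exploration sources, and under full counts these are the optimum's neighbors. We show that neither conclusion survives one unannounced update of the gate. We consider single-candidate count or randomized-response receipts, survival probabilities in a fixed compact interval, and a known horizon $B$. The update comes after the first $\sqrt B$ decisions, and both gates stay fixed as $B\to\infty$. For every initial gate with a unique optimum, an explicit program determines the best coefficient of $\sqrt B$ in the regret, up to a factor independent of the number of arms $K$, the scales and the channels. On regular ladders with a quadratic peak and full counts, this coefficient has order $K^{1/10}$. Reaching it requires monitoring order $K^{2/5}$ arms, while monitoring the two neighbors gives order $K$. In a four-arm example with a weakly observed neighbor, an arm that carries no information for the frozen problem improves the coefficient by an unbounded factor.

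## 1 INTRODUCTION

Ordered admission bandits have increasing known scales, decreasing unknown survival probabilities, and a unimodal product. Anonymous (2027) solves their asymptotic allocation problem. The solution is *sparse*: one left-prefix arm and the right neighbor supply all the required information. Under homogeneous counts it is also *local*: the left source is the left neighbor, and survival order adds nothing to unimodality. These results assume a frozen gate.

A gate's operator, however, can retrain it. An update may leave the exploited arm's receipts unchanged while making another arm better, and guarding against such changes is known to cost order $\sqrt B$ (Garivier & Moulines, 2008). One might hope to keep the two sources and query them more often. Under full counts this does detect every such update, because a new optimum forces one neighbor up to the tie.

The difficulty is that regret depends on how much an undetected update costs. A neighbor can stop at the tie while a distant arm rises far above it, so a weak signal hides a large loss. Survival order counteracts this: a large rise at one arm lifts the arms just before it, which a coarse grid can detect. We determine how these two effects balance. Under the assumptions of Section 3.1, our contributions are:

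- We prove a lower bound for every policy and construct one policy that matches it, up to a constant, at every initial gate with a unique optimum. The constant depends only on the interval containing the survival probabilities.
- On regular full-count ladders, we find the optimal dependence on $K$ and the tradeoff with the number $m$ of monitored arms. For a quadratic peak and $m\ge C\log K$, the best coefficient of $\sqrt B$ has order $K^{1/10}+\sqrt K/m$. Removing either survival order or unimodality increases the optimal exponent.
- We show that two sources guard against any one competitor at no more than twice the optimal cost. In a four-arm example, restricting to one left source costs an unbounded factor.

## 2 Related Work

**Ordered rewards and locality.** Combes & Proutiere (2014) establish neighbor exploration for unimodal bandits and extend it to smoothly varying rewards. Yu & Mannor (2011) detect abrupt changes by sampling around the optimum, under a separation condition on adjacent means. Theorem 3 shows that monitoring only the neighbors can lose a polynomial factor in $K$. Our model and the prefix argument come from Anonymous (2027). Raising a monotone curve over a short interval is a device from posted pricing (Kleinberg & Leighton, 2003).

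**Regret under abrupt changes.** The closest lower bound is Theorem 13 of Garivier & Moulines (2008). It changes one arm during a random period and trades stationary regret against regret after the change. Theorem 1 combines that idea with the allocation viewpoint of Graves & Lai (1997) and Combes et al. (2017). Besbes & Zeevi (2011) obtain square-root regret for pricing with one change between known demand curves. General algorithms achieve near-minimax rates in bandits and pricing (Auer et al., 2019; Huang et al., 2025; Jiang & Zhao, 2026). Those guarantees concern worst-case instances and many changes. Ours is instance-dependent and identifies which arms must be monitored.

**Detection with costly observations.** Repeated one-sided sequential tests go back to Page (1954). Banerjee & Veeravalli (2013) separate such tests by idle periods, and Gopalan et al. (2021) choose among sensors. Auer et al. (2019) launch random checks of bad arms at many scales. Our policy uses these ingredients. Its new element is Lemma 2, which uses survival order to reduce all scales to two thresholds per arm without a logarithmic loss.

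## 3 Method

We define the update model, derive the allocation that every policy must pay for, and turn that allocation into a policy.

### 3.1 Problem Statement and Update Model

**Gates and receipts.** Fix scales $0<r_1<\dots<r_K$ and bounds $0<\ell<u<1$. We use the compact model $\mathcal P$ of Anonymous (2027): the nonincreasing $q\in[\ell,u]^K$ for which $(r_iq_i)_i$ is weakly unimodal. Each decision submits one candidate. At survival probability $y$, arm $i$ releases an independent bit with mean
$$\theta_i(y)=\tfrac12+\alpha_i(y-\tfrac12).$$
Here $\alpha_i=1$ for counts, and $\alpha_i=\tanh(\epsilon_i/2)>0$ for randomized response (RR). Let $d_i(a,b)=\mathrm{kl}(\theta_i(a),\theta_i(b))$ and $v=\min\{\ell(1-\ell),u(1-u)\}$. The identity $\mathrm{kl}(a,b)=\int_a^b\frac{z-a}{z(1-z)}\,dz$ gives
$$2\alpha_i^2(a-b)^2\le d_i(a,b)\le \frac{\alpha_i^2(a-b)^2}{2v},\qquad a,b\in[\ell,u].\tag{1}$$

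**One update.** The gate is $p\in\mathcal P$ through decision $\nu$ and $q\in\mathcal P$ afterwards. Throughout, $p$ has a unique optimum $s$, with $\mu=r_sp_s$ and $\Delta_i=\mu-r_ip_i$. A policy may randomize. It knows $B$, $\mathcal P$, the scales and the channels, but not $p$, $q$ or $\nu$.

Let $\mathrm{Reg}(B;p,q,\nu)$ be the expected pseudo-regret against the best arm of the current gate. Define
$$V^\pi(p)=\sup_{q\in\mathcal P}\ \limsup_{B\to\infty}\ \max_{\sqrt B\le\nu\le B}\frac{\mathrm{Reg}(B;p,q,\nu)}{\sqrt B},\qquad V^\star(p)=\inf_\pi V^\pi(p).\tag{2}$$
Taking $\nu=B$ means that no update occurs. The restriction $\nu\ge\sqrt B$ lets the policy observe the initial gate. As in the frozen theory, the instance is fixed before the horizon grows.

**Monitored arms.** Write $\mathbb E_p$ for expectation without an update, and $N_i(B)$ for the number of pulls of arm $i$. A policy is *confined to* $S\subseteq[K]\setminus\{s\}$ at $p$ if $\mathbb E_pN_i(B)=o(\sqrt B)$ for all $i\notin S\cup\{s\}$. Such a policy may still sample every arm at the start or after an alarm.

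### 3.2 Monitoring geometry

When $q_s=p_s$, continuing to play $s$ reveals nothing and loses $G(q)=\max_j r_jq_j-\mu$ per decision. Define
$$M_S(p)=\inf_{\eta\in[0,\infty)^S}\Big\{\sum_{i\in S}\Delta_i\eta_i:\ \sum_{i\in S}\eta_id_i(p_i,q_i)\ge G(q)\ \text{ for all }q\in\mathcal P\text{ with }q_s=p_s\Big\}.\tag{3}$$
We set $\eta_i=0$ outside $S$ and write $M(p)$ when $S=[K]\setminus\{s\}$. The frozen program asks for one unit of information against each alternative. Equation (3) asks for information proportional to the loss.

**Theorem 1 (Cost of monitoring).** *Every policy confined to $S$ at $p$ satisfies $V^\pi(p)\ge\sqrt{2M_S(p)}$, even if it knows $p$. In particular, $V^\star(p)\ge\sqrt{2M(p)}$. The same holds when $q$ ranges over any other nonempty subset of $[\ell,u]^K$ in both (2) and (3).*

Appendix A.1 gives the proof. To make (3) explicit, put
$$t_i=\mu/r_i,\qquad g_i=\min(t_i,u)-p_i,\qquad \bar y_j=\begin{cases}u,&j<s,\\ p_s,&j>s.\end{cases}$$
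Call $j\ne s$ a *competitor* if $t_j\le\bar y_j$. Let $J_j$ be the arms between $s$ and $j$, including $j$ and excluding $s$. For $y\in[t_j,\bar y_j]$, define
$$e_i(j,y)=\max\big\{g_i\mathbf 1[i\in J_j],\ (y-p_i)_+\mathbf 1[i\le j]\big\}.\tag{4}$$
The first term is a utility *plateau* forced by unimodality. The second is a *ramp* forced by survival order.

**Lemma 1 (Plateau and ramp).** *An allocation is feasible in (3) exactly when, for every competitor $j$ and every $y\in[t_j,\bar y_j]$,*
$$\sum_i\eta_i\,d_i\big(p_i,p_i+e_i(j,y)\big)\ge r_j(y-t_j).\tag{5}$$

The proof is in Appendix A.2. The two frozen constraints correspond to $j=s\pm1$ and $y=t_j$, where the right side of (5) vanishes. The alternatives that determine frozen exploration therefore impose no requirement here.

**Proposition 1 (Two sources per competitor).** *For a competitor $j$, let*
$$F_j=\sup_{t_j\le y\le\bar y_j}\ r_j(y-t_j)\min_{i\ne s}\frac{\Delta_i}{d_i(p_i,p_i+e_i(j,y))},$$
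*with division by zero giving $+\infty$. Meeting (5) for this $j$ costs at least $F_j$, and two arms suffice at cost at most $2F_j$. Hence $\max_jF_j\le M(p)\le2\sum_jF_j$.*

*Proof.* For fixed $y$, the displayed expression is the minimum cost of that single constraint. This gives the lower bound. It is bounded in $y$ because $e_j\ge g_j>0$.

Give arm $i$ the rate $F_j/\Delta_i$, and consider the set of $y$ at which this arm alone violates (5). The map $y\mapsto d_i(p_i,p_i+e_i(j,y))$ is convex, so this set is an interval. By the definition of $F_j$, no $y$ belongs to all these intervals. Helly's theorem on the line gives at most two of them with empty intersection. The corresponding arms meet every constraint for $j$. □

### 3.3 From the monitoring program to a policy

Equation (3) is only a necessary condition. A policy must detect updates of every size and location from shared observations, and running a separate test for each would multiply its cost. The next lemma avoids this.

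Given a feasible $\eta$, define for $i\ne s$
$$x_i=\frac{\alpha_i^2\eta_i}{2v\mu},\qquad Y_i=\max\Big\{y\le\bar y_i:\sum_{a\le i}x_a(y-p_a)_+\le\tfrac12\Big\},\qquad k_i=\frac{(Y_i-p_i)_+}4,\tag{6}$$
with $x_s=0$. Let $\mathcal T$ list the two tests $(i,g_i/2)$ and $(i,k_i)$ for each $i\ne s$.

**Lemma 2 (Two thresholds per arm).** *For every competitor $j$ and every $y\in[t_j,\bar y_j]$,*
$$\sum_{(i,k)\in\mathcal T}x_i\,k\,\big(e_i(j,y)-k\big)_+\ \ge\ \frac{y-t_j}{16}.$$

**Burst Monitoring.** A *burst* for test $(i,k)$ starts a score at one. It repeatedly pulls arm $i$ and adds the receipt minus $\theta_i(\hat p_i+k)$, stopping when the score is nonpositive. Bursts are short while the gate is unchanged. If survival rises above $\hat p_i+k$, a burst has positive probability of never stopping, and Lemma 2 bounds the total rate of such bursts.

Put $L=\lceil B^{1/5}\rceil$ and $\zeta=B^{-1/20}$. The *window estimate* of arm $i$ is $\theta_i^{-1}$ applied to the mean of its last $L$ receipts.

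**Algorithm 1** Burst Monitoring, with allowed set $S$ (default: all arms)

1. Pull each arm $L$ times. Let $\hat p$ be a point of $\mathcal P$ nearest to the window estimates in sup norm. Let $\hat s$ be its optimum and $\hat\mu$ its optimal utility.
2. Solve (3) at $\hat p$, allowing the arms of $S\setminus\{\hat s\}$ and the neighbors of $\hat s$. Call the value $\hat M$. Compute $x$ and $\mathcal T$ at $\hat p$, and discard tests with $k<\sqrt\zeta$. Set
$$M^+=\hat M+1/\log B,\qquad \rho=4\hat\mu\sqrt{v/(\ell BM^+)}.$$
3. Repeat the following *cycle*. Pull $\hat s$ once. Then launch at most one burst, selecting test $(i,k)$ with probability $\rho x_ik/\alpha_i$.
4. Raise an alarm and leave step 3 as soon as some window estimate differs from $\hat p_i$ by more than $3\zeta$. Pull each arm $L$ more times, then commit to the largest estimated utility.

If $\hat s$ is not unique or the launch probabilities sum to more than one, the policy plays arm 1 for the remaining decisions.

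**Theorem 2 (Attainment for every channel profile).** *With its default input, Algorithm 1 satisfies, at every $p\in\mathcal P$ with a unique optimum,*
$$\sqrt{2M(p)}\ \le\ V^\star(p)\ \le\ V^{\mathrm{Alg}}(p)\ \le\ \frac{16}{\sqrt{\ell v}}\sqrt{M(p)}.\tag{7}$$
*If $S\subseteq[K]\setminus\{s\}$ contains the neighbors of $s$, then the algorithm with input $S$ is confined to $S$ at $p$ and has $V^{\mathrm{Alg}}(p)\le16\sqrt{M_S(p)/(\ell v)}$.*

Appendices A.3 and A.4 prove Lemma 2 and Theorem 2.

## 4 Constructions

We now evaluate (3) in two families. The first breaks sparsity and locality with identical channels. The second breaks the single-source rule with four arms.

### 4.1 Full counts on a fine ladder

**Assumption 1 (Regular ladder).** *All arms release counts. For constants $\gamma>1$ and $c_0,C_0>0$,*
$$c_0\le r_i\le C_0,\qquad \frac{c_0}K\le r_{i+1}-r_i\le\frac{C_0}K,\qquad p_i-p_{i+1}\le\frac{C_0}K,$$
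$$c_0\Big(\frac{|i-s|}K\Big)^\gamma\le\Delta_i\le C_0\Big(\frac{|i-s|}K\Big)^\gamma,\qquad K-s\ge c_0K,\qquad p_s\le u-c_0.$$

This assumption concerns only the initial gate. The update may be any member of $\mathcal P$.

For an example with $\gamma=2$, take $K$ odd and $z_i$ equally spaced from $-1/2$ to $1/2$. Set $r_i=1+z_i$, $p_i=(1-z_i)/2$ and $[\ell,u]=[1/5,4/5]$, so that $\Delta_i=z_i^2/2$. The 11-arm label-flip benchmark of Anonymous (2027) also has affine scales and affine survival.

**Theorem 3 (Polynomially many sources).** *Under Assumption 1, the following hold for all sufficiently large $K$. Constants depend only on $\gamma,c_0,C_0,\ell,u$.*

*(a) $V^\star(p)\asymp K^{(\gamma-1)/(4\gamma+2)}$.*

*(b) Every policy confined to at most $m\ge1$ arms has*
$$V^\pi(p)\gtrsim K^{(\gamma-1)/(4\gamma+2)}+K^{(\gamma-1)/2}m^{-\gamma/2}.$$
*Some such policy attains this order whenever $m\ge C\log K$.*

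*(c) The best coefficient among policies confined to the neighbors has order $K^{\gamma/2}$.*

*(d) If updates must be unimodal but need not be ordered, every policy has $V^\pi(p)\gtrsim K^{\gamma/(4\gamma+2)}$. If they must be ordered but need not be unimodal, every policy has $V^\pi(p)\gtrsim K^{(\gamma-1)/(2\gamma)}$.*

Table 1: Coefficient of $\sqrt B$ on a regular ladder with a quadratic peak.

| Structure of the update | Monitored arms | Coefficient |
|---|---|---|
| Ordered and unimodal | Unrestricted | $\Theta(K^{1/10})$ |
| Ordered and unimodal | At most $m$, with $m\ge C\log K$ | $\Theta(K^{1/10}+\sqrt K/m)$ |
| Ordered and unimodal | The neighbors | $\Theta(K)$ |
| Unimodal only | Unrestricted | $\Omega(K^{1/5})$ |
| Ordered only | Unrestricted | $\Omega(K^{1/4})$ |

**Where the exponent comes from.** Take $\gamma=2$. An update can flatten the utility out to distance $n$ and add a gain of order $1/K$ at the last arm. Detecting the plateau costs order $K/n^2$ in (3). Checking the nearest $n$ arms individually costs order $n^3/K$. These balance at $n=K^{2/5}$, giving $M\asymp K^{1/5}$. Beyond that distance, survival order allows an increasingly coarse grid. Appendix A.5 gives the proof.

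### 4.2 An uninformative arm becomes necessary

We modify the first coordinate of the four-arm instance of Anonymous (2027). Let
$$r=(.5,.75,1,1.25),\qquad p=(p_1,.75,.7,.4),\qquad[\ell,u]=[.02,.98].$$
Arm 2 uses RR with $0<\epsilon\le.02$, and the others release counts. Then $s=3$ and $t_2=14/15$. Take $p_1=t_2+\xi$ with $0\le\xi\le\epsilon$. Since $p_1\ge t_2$, arm 1 has coefficient zero in the frozen program, whose sources are arms 2 and 4.

**Corollary 1 (Complementary sources).** *Uniformly in these parameters, $V^\star(p)\asymp\epsilon^{-1/2}$. The best policy confined to $\{2,4\}$ has coefficient of order $\epsilon^{-1}$. Every policy confined to $\{1,4\}$ has $V^\pi(p)=\infty$.*

*Proof.* The competitors are 2 and 4, and $F_4\asymp1$. For competitor 2, write $y=t_2+\delta$ with $0\le\delta\le7/150$. By (1), arm 2 has divergence of order $\epsilon^2$, arm 1 has divergence of order $(\delta-\xi)_+^2$, and arm 4 has none. Thus
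$$F_2\asymp\sup_\delta\ \delta\min\{\epsilon^{-2},(\delta-\xi)_+^{-2}\}.$$
The expression equals $1/\epsilon$ at $\delta=\epsilon$. Splitting at $\delta=2\epsilon$ shows that it never exceeds $2/\epsilon$. Proposition 1 gives $M\asymp1/\epsilon$.

Without arm 1, a rate $\eta_2\asymp\epsilon^{-2}$ is necessary at $\delta=7/150$ and sufficient for all $\delta$. Without arm 2, the information is $O(\eta_1\delta^2)$, which violates (5) as $\delta\downarrow0$. Theorems 1 and 2 complete the proof. □

The weak neighbor detects small updates, for which a long delay is affordable. The remote arm detects large updates quickly.

## 5 Conclusion

Sparse and local exploration in ordered admission bandits depends on the gate being frozen. With one possible update, order-optimal monitoring of a quadratic full-count ladder needs order $K^{2/5}$ arms, and survival order changes the regret by a polynomial factor. Our characterization holds up to the constant in (7), for fixed gates as the horizon grows. We do not determine the exact constant, give bounds uniform in the updated gate, or treat batches and repeated updates.

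## A PROOFS

### A.1 The lower bound

We prove Theorem 1. Assume $V=V^\pi(p)<\infty$, and write $A_t$ for the arm played at decision $t$.

**Sampling rates without an update.** Fix an integer $n$, and split the horizon into blocks $I_l=(lB/n,(l+1)B/n]$ for $0\le l<n$. Let $N_i(I_l)$ count the pulls of arm $i$ in block $l$. Taking $\nu=B$ shows that $\mathbb E_pN_i(B)=O(\sqrt B)$ for $i\ne s$. Pass to a subsequence of horizons along which
$$n\,\mathbb E_pN_i(I_l)/\sqrt B\to f_i^l\qquad(i\ne s,\ 0\le l<n).$$
Confinement gives $f^l_i=0$ outside $S$. Put
$$c_l=\sum_{i\ne s}\Delta_if_i^l,\qquad b_l=V-\frac{c_0+\dots+c_{l-1}}n.$$
Then $V=b_0\ge\dots\ge b_n\ge0$.

**An update at a random time.** Fix a block $l$, a number $T>0$, and an allowed $q$ with $q_s=p_s$ and $G(q)>0$. Let $I=\sum_{i\ne s}f_i^ld_i(p_i,q_i)$ and $U=\lfloor T\sqrt B\rfloor$. Draw $\nu$ uniformly from the integers $\nu\ge\sqrt B$ with $\nu,\nu+U\in I_l$. There are $(1-o(1))B/n$ choices.

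For $1\le w\le U$, let $a_w$ be the probability that $A_{\nu+w}=s$ without an update, averaged over $\nu$. Let $a'_w$ be the same average when the update to $q$ occurs at $\nu$. The expected number of suboptimal pulls without an update is $O(\sqrt B)$, so $a_w=1-o(1)$ uniformly in $w$.

For fixed $\nu$, the chain rule gives the divergence between the two histories through $\nu+w$ as
$$\sum_{t=\nu+1}^{\nu+w}\sum_{i\ne s}\mathbb P_p(A_t=i)\,d_i(p_i,q_i).$$
Each $t$ appears for at most $w$ choices of $\nu$. Data processing and joint convexity of $\mathrm{kl}$ therefore give
$$\mathrm{kl}(a_w,a'_w)\le (I+o(1))\,w/\sqrt B.$$
With $H$ the binary entropy, $\mathrm{kl}(a,a')\ge a\log(1/a')-H(a)$. Hence $a'_w\ge\exp(-Iw/\sqrt B-o(1))$, uniformly in $w\le U$.

The regret before block $l$ is $(V-b_l+o(1))\sqrt B$, and each play of $s$ after the update costs $G(q)$. Averaging over $\nu$ and taking the limit yields
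$$V\ge V-b_l+G(q)\int_0^Te^{-Iz}\,dz.$$
Letting $T\to\infty$ gives $I>0$ and $b_lI\ge G(q)$. The subsequence does not depend on $q$, so $b_lf^l$ is feasible in (3). In particular, $M_S<\infty$ and $b_lc_l\ge M_S$.

**Summing the blocks.** Suppose $M_S>0$ and put $a=M_S/n$. We have shown that $b_l(b_l-b_{l+1})\ge a$. This implies $b_l^2-b_{l+1}^2\ge a$, and hence $b_l^2\ge(n-l)a$. Squaring $0\le b_{l+1}\le b_l-a/b_l$ now gives
$$b_l^2-b_{l+1}^2\ge2a-\frac{a^2}{b_l^2}\ge2a-\frac a{n-l}.$$
Summing over $l$ gives $V^2\ge M_S\,(2-(1+\log n)/n)$. Let $n\to\infty$. The argument used no structure of the set of updates. □

### A.2 The constraint reduction

We prove Lemma 1. Let $q\in\mathcal P$ have $q_s=p_s$ and $G(q)>0$. Choose an optimum $j$ of $q$, and put $y=q_j$. Then $t_j<y\le\bar y_j$ and $G(q)=r_j(y-t_j)$. Unimodality gives $q_i\ge t_i$ on $J_j$, and survival order gives $q_i\ge y$ for $i\le j$. Therefore
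$$(q_i-p_i)_+\ge e_i(j,y)\quad\text{for every }i.\tag{8}$$
Since $d_i(p_i,\cdot)$ is nonnegative and increases above $p_i$, (5) implies the constraint for $q$.

Conversely, set $q=p+e(j,y)$.

- If $j>s$, then $q_i=\max(t_i,y)$ for $s<i\le j$. The utilities on these arms are $\max(\mu,r_iy)$, which is nondecreasing in $i$.
- If $j<s$, then $q_i=\max(p_i,y)$ for $i\le j$, and $q_i=t_i$ for $j<i<s$. The utilities are nondecreasing up to $r_jy\ge\mu$, and then equal $\mu$ through arm $s$.

All other coordinates are unchanged. In both cases $q$ is nonincreasing and lies in $[\ell,u]^K$, because $t$ decreases, $t\ge p$, $t_s=p_s$ and $t_j\le y\le\bar y_j$. Thus $q\in\mathcal P$, $q_s=p_s$ and $G(q)=r_j(y-t_j)$. Its constraint is (5). □

### A.3 Two thresholds per arm

We prove Lemma 2. Fix $j$ and $y$. Put $Y=Y_j$ and $D_i=(Y-p_i)_+$ for $i\le j$. Survival order makes $D_i$ nondecreasing. Define
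$$\Pi=\sum_{i\in J_j}x_ig_i^2,\qquad\sigma=\sum_{i\le j}x_iD_i\le\tfrac12,\qquad R=\sum_{i\le j}x_iD_i^2.$$
Since $t_j<1$, we have $r_j\ge\mu$. If $Y\ge t_j$, then (5) at $(j,Y)$ and (1) give
$$\Pi+R\ge Y-t_j.\tag{9}$$
If $Y<t_j$, then (9) holds trivially.

**Half of the weight has a suitable threshold.** An arm $i\le j$ with $D_i>0$ lies on the same side of $s$ as $j$. The sum defining $Y_i$ is part of the sum defining $Y_j$, so $Y_i\ge Y$ and $k_i\ge D_i/4$. Call such an arm *bad* if $k_i>D_i/2$.

Suppose a bad arm exists, and let $b$ be the largest one. Then $Y_b-Y>D_b>0$. In particular $Y<\bar y_j$, which forces $\sigma=1/2$. For each $i\le b$ with $D_i>0$,
$$Y_b-p_i=(Y_b-Y)+D_i\ge2D_i.$$
The definition of $Y_b$ then gives $\sum_{i\le b}x_iD_i\le1/4=\sigma/2$. If no arm is bad, set $b=0$.

In either case, the arms $b<i\le j$ carry at least half of the weight $\sigma$. Those with $D_i>0$ satisfy $D_i/4\le k_i\le D_i/2$.

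**Adding their contributions.** Let $\phi_i=(y-Y+D_i/2)_+$, which is nondecreasing in $i$. Since $e_i(j,y)\ge y-p_i$ for $i\le j$, the tests $(i,k_i)$ contribute at least
$$\frac14\sum_{b<i\le j}x_iD_i\phi_i\ \ge\ \frac18\sum_{i\le j}x_iD_i\phi_i\ \ge\ \frac18\Big(\sigma(y-Y)+\frac R2\Big).$$
The first inequality holds because the retained arms have at least half of the weight and the larger values of $\phi_i$.

Either $\sigma=1/2$, or $\sigma<1/2$ and $Y=\bar y_j\ge y$. In both cases $\sigma(y-Y)\ge(y-Y)/2$. By (9), the contribution is at least $(y-t_j-\Pi)/16$. The tests $(i,g_i/2)$ with $i\in J_j$ add at least $\Pi/4$. □

### A.4 Regret of Burst Monitoring

We prove the upper bound in Theorem 2. Fix $p$, $q$, and a set $S$ containing the neighbors of $s$. The default input corresponds to $S=[K]\setminus\{s\}$. Error terms may depend on these objects and on the model, but not on $\nu$.

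**Lemma 3 (One burst).** *Start a walk at one, with independent increments distributed as $Z-\theta$, where $Z$ is Bernoulli and $\theta\in[0,1]$. Stop when it is nonpositive. If its drift is $-a<0$, its expected length is at most $2/a$. If its drift is $a>0$, it never stops with probability at least $a/2$.*

*Proof.* The stopped walk stays above $-1$, so optional stopping at bounded times gives the first claim. For the second, write $X_n$ for the walk. Hoeffding's lemma makes $e^{-8aX_n}$ a nonnegative supermartingale. It reaches one with probability at most $e^{-8a}$. Finally, $1-e^{-8a}\ge a/2$ for $a\le1$. □

**Stability of the program.** We claim that
$$\limsup_{p'\to p}M_S(p')\le M_S(p)<\infty,\tag{10}$$
where $p'$ ranges over $\mathcal P$. For each competitor, the neighbor $i$ on its side has $e_i\ge g_i>0$. Large neighbor rates are therefore feasible, which proves finiteness.

Take a feasible $\eta$ and add an arbitrarily small positive rate to each neighbor. Every inequality (5) becomes strict, including those at $y=t_j$. Suppose this allocation were infeasible along a sequence $p'\to p$. A subsequence of violated pairs $(j,y)$ would converge to a pair allowed at $p$, contradicting strictness by continuity of (4). This proves (10).

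**A concentration event.** Give each arm a sequence of independent uniform variables. Generate its next receipt by comparing its next unused variable with its current released mean.

Let $\mathcal E$ be the following event. For each arm, each of the gates $p$ and $q$, and each run of $L$ consecutive variables among the first $B$, the window estimate generated at that gate has error at most $\zeta$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le4KB\exp\big(-2L\zeta^2\min_i\alpha_i^2\big).$$
Thus $\mathcal E^c$ contributes $o(1)$ to the regret and to each expected count.

On $\mathcal E$ we have $\|\hat p-p\|_\infty\le2\zeta$. For large $B$, step 1 ends before $\nu$ and $\hat s=s$. By (10), $M^+\le M_S(p)+o(1)$. The estimated gaps are bounded away from zero, so the $x_i$ are bounded. The total launch probability is $O(\rho)=o(1)$. Moreover, on $\mathcal E$:

- No alarm occurs before the update. This proves confinement to $S$.
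- An arm with $q_i\ne p_i$ raises an alarm within $L$ of its post-update pulls.
- After an alarm, step 4 commits to an optimum of $q$.

Steps 1 and 4 therefore cost $O(L)$. A burst still running after $L$ pulls has a window estimate above $\hat p_i+k-1/(\alpha_iL)>\hat p_i+3\zeta$, so it raises an alarm. Every burst thus lasts at most $L$ decisions.

For the next two expectations, condition only on an outcome of step 1 with $\|\hat p-p\|_\infty\le2\zeta$. Unused uniform variables remain independent of the past.

**Cost at unchanged survival.** Let $\Gamma$ be the sum of $\Delta_i$ over burst pulls made while the pulled arm's survival is still $p_i$. These pulls form an initial segment of each burst. Their drift is at most $-\alpha_i(k-2\zeta)$, and $k\ge\sqrt\zeta$. By Lemma 3, their expected number per burst is at most $(2+o(1))/(\alpha_ik)$. There are at most $B$ cycles and two tests per arm, so
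$$\mathbb E\,\Gamma\le(4+o(1))\rho B\sum_i\frac{x_i\Delta_i}{\alpha_i^2}=(2+o(1))\frac{\rho B\hat M}{v\hat\mu}\le(8+o(1))\sqrt{\frac{BM^+}{\ell v}}.\tag{11}$$
This includes all regret in step 3 before the update.

**Cost after the update.** There are three cases.

If $q_s\ne p_s$, then on $\mathcal E$ at most $L$ cycles start after the update. The additional regret is $O(L^2)=o(\sqrt B)$.

If $q_s=p_s$ and $G(q)=0$, unchanged arms keep their gaps, and their cost is counted in $\Gamma$. On $\mathcal E$, changed arms add $O(L)$.

Finally, suppose $q_s=p_s$ and $G(q)>0$. Let $j$ be an optimum of $q$, and put $\delta=q_j-t_j>0$. Apply Lemma 2 at $\hat p$ with $y=\min\{q_j,\bar y_j(\hat p)\}$. This value tends to $q_j$ and exceeds $t_j(\hat p)$ for large $B$. The discarded tests contribute $O(\sqrt\zeta)$. By (8) and continuity of (4), the retained tests satisfy
$$\sum_{(i,k)}x_ik\,(q_i-\hat p_i-k)_+\ge\delta/16-o(1).$$
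By Lemma 3, each cycle started after the update launches a burst that would never stop with conditional probability at least $(1-o(1))\rho\delta/32$. Such a burst ends step 3. The expected number of these cycles is therefore at most $(32+o(1))/(\rho\delta)$.

These cycles launch $O(1)$ bursts in expectation. Together with a burst in progress at $\nu$, those cost $O(L)$. Each pull of $s$ costs $r_j\delta\le\mu\delta/\ell$, since $r_j\ell\le r_jp_j\le\mu$. The expected additional regret is at most
$$(32+o(1))\frac\mu{\ell\rho}+O(L)=(8+o(1))\sqrt{\frac{BM^+}{\ell v}}+O(L).$$
Adding (11) and using $M^+\le M_S(p)+o(1)$ proves the theorem. □

### A.5 Regular ladders

We prove Theorem 3. By Theorems 1 and 2, it suffices to estimate the corresponding programs and take square roots. Every allocation constructed below includes the neighbors of $s$. Put
$$N_\star=K^{2(\gamma-1)/(2\gamma+1)},\qquad\text{so that}\qquad\frac{K^{\gamma-1}}{N_\star^\gamma}=\frac{N_\star^{\gamma+1}}{K^{\gamma-1}}=\sqrt{N_\star}.$$
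Since $N_\star=o(K)$, there are more than $N_\star+1$ arms to the right of $s$ for large $K$.

**Lower bounds in (a) and (b).** Let $\eta$ be feasible with cost $W$. Use (5) with $j=s+n$ and $y=t_{j-1}$. Its right side is $\mu(r_j-r_{j-1})/r_{j-1}\asymp1/K$. The nonzero increments are $e_i=\Delta_i/r_i$ for $s<i<j$, and $e_j\lesssim\Delta_j+1/K$. Since $\sum_{s<i\le j}\eta_i\Delta_i^2\le C_0(n/K)^\gamma W$, Equation (1) gives
$$\frac1K\le C\Big(\frac nK\Big)^\gamma W+\frac{C\eta_{s+n}}{K^2}.\tag{12}$$

If $C(N_\star/K)^\gamma W\ge1/(2K)$, then $W\gtrsim\sqrt{N_\star}$. Otherwise (12) gives $\eta_{s+n}\gtrsim K$ for every $n\le N_\star$, and
$$W\gtrsim K\sum_{n\le N_\star}(n/K)^\gamma\gtrsim\sqrt{N_\star}.$$

If $\eta$ uses at most $m\le N_\star$ arms, then $\eta_{s+n}=0$ for some $n\le m+1$. Equation (12) gives $W\gtrsim K^{\gamma-1}/m^\gamma$. For $m>N_\star$, this bound follows from the preceding one.

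**An allocation for (a) and (b).** Fix $1\le N\le N_\star$. Put $\lambda=K^{\gamma-1}/N^\gamma\ge\sqrt N$ and $\kappa=(\gamma-1)/3$. On each side of $s$, divide the arms into shells $n\le|i-s|<2n$, for $n=1,2,4,\dots$. For each nonempty shell, set
$$\lambda_n=\begin{cases}\sqrt n,&n\le N,\\ \lambda(N/n)^\kappa,&n>N,\end{cases}\qquad\delta_n=\lambda_n(n/K)^\gamma.$$
Assign the following rates, adding them if an arm receives both:

- The arm closest to $s$ receives $\delta_n(K/n)^{2\gamma}$. This costs $O(\lambda_n)$.
- Starting from the shell's smallest index, every $\lceil K\delta_n\rceil$-th arm receives $1/\delta_n$. Each of these *grid arms* costs $O(1/\lambda_n)$.

**Feasibility.** Fix a competitor $j$ in shell $n$, and write $y=t_j+\delta$. The right side of (5) is at most $C_0\delta$.

Suppose $\delta\le2C_0\delta_n$. The shell's closest arm belongs to $J_j$ and has increment $\gtrsim(n/K)^\gamma$. It supplies information $\gtrsim\delta_n\gtrsim\delta$.

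Suppose instead that $\delta>2C_0\delta_n$. Some grid arm $i\le j$ has $j-i<K\delta_n$. Hence $p_i\le p_j+C_0\delta_n\le t_j+\delta/2$, and $e_i\ge\delta/2$. This arm supplies information $\gtrsim\delta^2/\delta_n\gtrsim\delta$.

A constant multiple of the allocation is therefore feasible.

**Cost and support.** The shells with $n\le N$ use $O(N)$ arms and cost $O(\sqrt N)$ in total. For $n>N$, we have $K\delta_n=(n/N)^{\gamma-\kappa}$, so the shell has at most $1+N(N/n)^{2\kappa}$ grid arms. Its cost is
$$O\Big(\lambda(N/n)^\kappa+\frac N\lambda(N/n)^\kappa+\frac1{\lambda_n}\Big).$$
Here $N/\lambda\le\lambda$. Since $N_\star^{\gamma-\kappa}=K^{2\kappa}$, we also have
$$\lambda_n=(K/n)^\kappa\,K^{2\kappa}/N^{\gamma-\kappa}\ge(K/n)^\kappa.$$
All three cost terms sum geometrically over the shells. The total cost is $O(\lambda)$, and the support has $O(N+\log K)$ arms.

Taking $N=N_\star$ proves (a). For (b), take $N=\min(N_\star,cm)$ with $c$ small. When $m\ge C\log K$, the support has at most $m$ arms.

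**Part (c).** Use (5) with $j=K$ and $y=t_{s+1}$. The right side has order one. The left neighbor is unchanged, and the right neighbor moves by $\Delta_{s+1}/r_{s+1}$. An allocation on the neighbors therefore needs $\eta_{s+1}\gtrsim\Delta_{s+1}^{-2}$, which costs $\gtrsim K^\gamma$. Conversely, every loss is at most $C_0$, so rates $C\Delta_i^{-2}$ on the neighbors are feasible and cost $O(K^\gamma)$.

**Part (d), without survival order.** For $j=s+n$, set $q_i=t_i$ for $s<i<j$ and $q_j=t_j+c_0\le u$. Leave the other coordinates unchanged. This update is unimodal and has loss of order one. As in (12),
$$1\le C(n/K)^\gamma W+C\eta_{s+n}.$$
Put $N=K^{2\gamma/(2\gamma+1)}=o(K)$. Either $W\gtrsim(K/N)^\gamma=\sqrt N$, or $\eta_{s+n}\gtrsim1$ for all $n\le N$. In the second case, $W\gtrsim N^{\gamma+1}/K^\gamma=\sqrt N$. Theorem 1 gives the stated exponent.

**Part (d), without unimodality.** For $j=s+n$, change only $p_j$ to $p_{j-1}$. This update is ordered and has divergence $O(K^{-2})$. Its loss is at least
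$$(r_j-r_{j-1})p_{j-1}-\Delta_{j-1}\ge c_0\ell/K-C_0(n/K)^\gamma.$$
This is $\gtrsim1/K$ for $n\le N=cK^{(\gamma-1)/\gamma}$, with $c$ small. Each such arm needs $\eta_j\gtrsim K$, so
$$W\gtrsim N^{\gamma+1}/K^{\gamma-1}\asymp K^{(\gamma-1)/\gamma}.$$
Theorem 1 completes the proof. □
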